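\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{\bf A Short Proof of the Corrected Asymptotic Normality for Source-Function Weighted-Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel estimator built from a source sample can be carried over to a target regression by a locally fitted multiplicative factor. The main theorem of Lin and Li (2023) gives the limiting distribution of the resulting estimator in three regimes. We show that the variance stated there is incorrect in two of them, so the theorem cannot be proved as printed. We then give a short, self-contained proof of the correct statement in all three regimes, with the same normalizations and the same range of kernels, designs and bandwidths. The proof expands the estimator around two constants, the values of the regression functions at the target point, and needs only one lemma on weighted sums of independent errors. It shows that the source errors enter through the kernel $K-K*K_\lambda$, where $\lambda$ is the ratio of the bandwidths, and not through $2K$. An elementary counterexample confirms, independently of the theorem, that a correction is necessary.

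\medskip
\noindent{\it Key words:} Transfer learning; nonparametric regression; Gasser--M\"uller estimator; multiplicative adjustment; asymptotic normality.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

When observations from a target regression are scarce, a sample from another regression may still say something about its shape. Lin and Li (2023), cited below as LL, exploit this by smoothing the source sample and multiplying the result by a factor fitted locally to the target sample. They call the product the source-function weighted-transfer learning estimator (sw-TLE). Their main result, Theorem 2.1, states its asymptotic normality under fixed design, in three regimes determined by the ratio of the effective sample sizes.

The sw-TLE does not change when the source estimator is multiplied by a nonzero constant. An error in the source estimator that is nearly constant over the target window should therefore cancel. In the variance given by LL, however, this error is doubled. This leads to the following question:
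\begin{itemize}
\item {\it How much of the source error survives the local adjustment, and can the answer be read directly from the formula for the estimator?}
\end{itemize}
What survives is the difference between the source error at the target point and its average over the target window, and one Taylor expansion shows this.

\subsection{Our notion and contribution}

The argument of LL follows the adjustment factor through several intermediate versions, using a Bahadur representation and four lemmas. We instead subtract constants from the source estimator and from the target responses, and multiply out. The outcome is as follows.

{\it a) A short proof.} After this centering, the estimator depends to first order on three ordinary kernel averages. All other terms are removed by one second-moment bound. No uniform convergence, Bahadur representation or derivative of the kernel is used.

{\it b) The correct theorem in all regimes.} We recover part (ii) of LL's theorem, up to a misprinted range of integration, and we correct the source variance in parts (i) and (iii). The kernel may change sign and have unbounded support, the errors need no moment above the second, and the bandwidths may be of different orders.

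{\it c) Necessity of the correction.} Parts (i) and (iii) are false as printed, so we do not prove them in that form. We give a direct counterexample to both, and we locate the terms lost in the original argument.

\subsection{Review of the related multiplicative adjustments}

Multiplying a pilot estimator by a nonparametric correction is an established device. For parametric pilots see Hjort and Glad (1995), Glad (1998) and Martins-Filho et al.\ (2008); for the local $L_2$-criterion see Naito (2004). Kernel pilots computed from the same sample were studied by Linton and Nielsen (1994) and Jones et al.\ (1995). There the correction acts to first order like the kernel $2K-K*K$.

The work closest to our argument is Hengartner et al.\ (2009), which treats a one-sample estimator with two bandwidths. In the proof of their Proposition 3.1, the pilot error already appears as a difference between its values at the target point and at neighbouring points. The idea of this cancellation thus belongs to that literature. Our lemma on weighted sums is also a standard form of the central limit theorem. What we add is the reduction of the two-sample sw-TLE to this lemma for every bandwidth ratio, and the resulting correction.

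In transfer learning, risk bounds for related two-step estimators are given by Du et al.\ (2017), Cai and Pu (2024) and Halconruy et al.\ (2026). We know of no other proof, and no earlier correction, of the theorem of LL.

\subsection{Article structure}

Section 2 defines the models and the estimator, states the theorem and compares it with the printed version. Section 3 gives the counterexample and evaluates the variance for the Gaussian kernel. Section 4 concludes. The Supplement Material contains the regularity conditions and the complete proofs.

\section{Theory for seemingly similar nonparametric models}

\subsection{Models}

The source model $P$ and the target model $Q$ are
\begin{equation}
Y_i^S=r^S(X_i^S)+\varepsilon_i^S,\qquad i=1,\cdots,n^S,\quad S\in\{P,Q\},
\end{equation}
with fixed design points $0\le X_1^S\le\cdots\le X^S_{n^S}\le1$, $\E[\varepsilon_i^S]=0$ and $\V[\varepsilon_i^S]=\sigma_S^2$. We take all the errors to be independent, with uniformly integrable squares. This holds, for example, if each sample has i.i.d.\ errors with a fixed law. LL list only the two moments, but some condition of this kind is implicit in their use of the central limit theorem and of the independence of the samples.

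Put $s_0^S=0$, $s^S_{n^S}=1$ and $s_i^S=(X_i^S+X_{i+1}^S)/2$ otherwise. Let $Y^S(t)$ and $\varepsilon^S(t)$ be the step functions that equal $Y_i^S$ and $\varepsilon_i^S$ on the cell $I_i^S=[s^S_{i-1},s^S_i)$ and vanish outside the cells. We write $f_h(t)=f(t/h)/h$, and $\|f\|$ for the norm of $L_2(\R)$. Integrals without limits are over $\R$, and a dot denotes a derivative.

\subsection{The estimator for fixed design model}

For a kernel $K$ and bandwidths $h^P,h^Q$, the Gasser--M\"uller (1979) estimators are $\widehat r^S(t)=\int K_{h^S}(s-t)Y^S(s)ds$, $t\in\R$. In this notation, the sw-TLE defined by (2.7) and (2.8) of LL is
\begin{equation}\label{est}
\widehat r_a^Q(x)=\widehat r^P(x)\,
\frac{\int K_{h^Q}(t-x)Y^Q(t)\widehat r^P(t)dt}{\int_0^1K_{h^Q}(t-x)(\widehat r^P(t))^2dt}.
\end{equation}
Its value is immaterial when the denominator vanishes, since the probability of this will tend to zero.

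Fix $x\in(0,1)$. Denote
$$N_S=n^Sh^S,\qquad \delta=\Big(\frac1{N_P}+\frac1{N_Q}\Big)^{1/2},\qquad \lambda_n=\frac{h^Q}{h^P},$$
and introduce the normalized sums of errors
$$Z^S(f)=\sqrt{N_S}\int f_{h^S}(t-x)\varepsilon^S(t)dt,\qquad f\in L_2(\R).$$
With the conventions $K*K_0=K$ and $K*K_\infty=0$, put $R(\lambda)=\|K-K*K_\lambda\|^2$ for $0\le\lambda\le\infty$, and
\begin{equation}\label{V}
V_P(\lambda)=\Big(\frac{r^Q(x)}{r^P(x)}\Big)^2\frac{\sigma_P^2}{\varphi^P(x)}R(\lambda),\qquad
V_Q=\frac{\sigma_Q^2}{\varphi^Q(x)}\|K\|^2,
\end{equation}
where $\varphi^P,\varphi^Q$ are the design functions of condition C2 below. The usual conditions S1 and S2 on the kernel and the bandwidths are stated in the Supplement Material. On the regression functions we assume:
\begin{itemize}
\item[C1.] $r^P$ and $r^Q$ are twice continuously differentiable on $[0,1]$, and $r^P(x)\ne0$.
\end{itemize}

\noindent{\bf Theorem 2.1.} {\it Assume C1, S1, S2 and the quasi-uniform condition:
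\begin{itemize}
\item[C2.] For $S\in\{P,Q\}$ there is a continuous function $\varphi^S>0$ on $[0,1]$ such that $n^S|I_i^S|=1/\varphi^S(X_i^S)+o(1)$ uniformly in $i$.
\end{itemize}
If $h^P=o((n^P)^{-1/5})$ and $h^Q=o((n^Q)^{-1/5})$, then
\begin{equation}\label{main}
\widehat r_a^Q(x)-r^Q(x)=\frac{Z^Q(K)}{\sqrt{N_Q}}
+\frac{r^Q(x)}{r^P(x)}\,\frac{Z^P(K-K*K_{\lambda_n})}{\sqrt{N_P}}+o_p(\delta).
\end{equation}
If moreover $N_P/N_Q\to\tau\in[0,\infty]$, the following limits hold:

(i) for $0<\tau<\infty$ and $\lambda_n\to\lambda\in[0,\infty]$,
$$\sqrt{N_P+N_Q}\,\big(\widehat r_a^Q(x)-r^Q(x)\big)\dto
\mathcal N\Big(0,\Big(1+\frac1\tau\Big)V_P(\lambda)+(1+\tau)V_Q\Big);$$

(ii) for $\tau=\infty$ and arbitrary $\lambda_n$,
$$\sqrt{N_Q}\,\big(\widehat r_a^Q(x)-r^Q(x)\big)\dto\mathcal N(0,V_Q);$$

(iii) for $\tau=0$ and $\lambda_n\to\lambda\in[0,\infty]$,
$$\sqrt{N_P}\,\big(\widehat r_a^Q(x)-r^Q(x)\big)\dto\mathcal N(0,V_P(\lambda)).$$
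Here $\mathcal N(0,0)$ is the point mass at zero.}

\medskip
The next remark explains the scope of the theorem.

\medskip
\noindent{\bf Remark 2.1.} {\it Conditions C1, C2, S1 and S2 are implied by the conditions with the same labels in LL. Their non-orthogonality condition and their assumptions on the derivatives of $K$ and $\varphi^S$ are not needed. The convergence of $\lambda_n$ in (i) and (iii) costs no generality. The expansion (\ref{main}) holds without it, and every subsequence has a further subsequence along which $\lambda_n$ converges in $[0,\infty]$. Hence the theorem gives all possible limit laws under the conditions of LL. Since $R(0)=0$ and $R(\infty)=\|K\|^2$, there need not be a single limit when $\lambda_n$ oscillates.}

\medskip
The statement printed in LL is (i)--(iii), without any condition on $\lambda_n$, after the following replacements in (\ref{V}):
\begin{equation}\label{printed}
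R(\lambda)\ \longmapsto\ 4\kappa,\qquad \|K\|^2\ \longmapsto\ \kappa,\qquad\mbox{where }\kappa=\int_0^1K^2(t)dt.
\end{equation}
For a symmetric kernel $\kappa\le\|K\|^2/2$, so the range of integration is presumably a misprint for $\R$. With the reading $\kappa=\|K\|^2$, part (ii) of LL agrees with ours. The other two parts cannot be repaired in this way.

\medskip
\noindent{\bf Corollary 2.2.} {\it Under the conditions of Theorem 2.1, let $K\ge0$, $\sigma_P>0$, $r^Q(x)\ne0$ and $\tau<\infty$. Then $R(\lambda)\le2\|K\|^2$ for all $\lambda$. Consequently, the limit in (i) or (iii) with $4\|K\|^2$ in place of $R(\lambda)$ fails for every admissible choice of bandwidths.}

\medskip
\noindent{\bf Remark 2.2.} {\it In the typical transfer setting, $n^P/n^Q\to\infty$. If also $\tau<\infty$, then $\lambda_n=(N_Q/N_P)(n^P/n^Q)\to\infty$. In this case the correction amounts to replacing LL's factor $2r^Q(x)/r^P(x)$ by $r^Q(x)/r^P(x)$.}

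\medskip
\noindent{\bf Remark 2.3.} {\it The factor 2 can be traced in the proof of LL. Let $\beta$ be the leading term of $\widehat r^P-r^P$. By their Lemma S.3, $r^P(\xi_{h^Q}-\xi^*_{h^Q})$ has leading term $-(r^Q/r^P)\beta$, in their notation. This term is dropped in the first display of their proof of Theorem 2.1. A second term of the same size is dropped in their Lemma S.4, where estimated weights are replaced by deterministic ones. Restoring both changes the coefficient 2 into 0. Finally, their Lemma S.3 identifies the $h^Q$-average of $\beta$ with $\beta(x)$. The difference between these two quantities is what remains in (\ref{main}).}

\section{Examples}

\subsection{An elementary counterexample}

This example does not use Theorem 2.1, and it applies to both readings of $\kappa$. Let $K$ be a smooth symmetric density supported on $[-1,1]$. Take $r^P=r^Q\equiv1$, $x=1/2$ and $X_i^S=(i-1/2)/n^S$, so that $\varphi^P=\varphi^Q\equiv1$. Let the errors be independent and equal to $\pm1/2$ with equal probabilities. For $k\in\{3,4\}$ and $m\to\infty$, set
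$$n^P=m^2,\qquad h^P=m^{-1},\qquad n^Q=m^k,\qquad h^Q=m^{-2}.$$
All the conditions of LL hold, with $N_P=m$ and $N_Q=m^{k-2}$.

For $m\ge2$ we have $\widehat r^P(x)\in[1/2,3/2]$, and the derivative of $\widehat r^P$ is bounded by $\frac32m\int|\dot K|$. Hence $\widehat r^P(t)=\widehat r^P(x)(1+O(1/m))$ for $|t-x|\le h^Q$, with a nonrandom constant. Substituting in (\ref{est}) cancels the source estimator:
$$\widehat r_a^Q(x)=\widehat r^Q(x)+O(1/m).$$
Here $\widehat r^Q(x)$ has mean 1. By the Cauchy--Schwarz inequality on each cell, its variance is at most $\|K\|^2/(4N_Q)$. We obtain two contradictions.
\begin{enumerate}
\item For $k=4$ we have $\tau=0$, and $\sqrt{N_P}(\widehat r_a^Q(x)-1)\to0$ in mean square. The printed part (iii) asserts a normal limit with variance $\kappa>0$.
\item For $k=3$ we have $\tau=1$, and $\limsup\E[(N_P+N_Q)(\widehat r_a^Q(x)-1)^2]\le\frac12\|K\|^2$. The printed part (i) asserts a normal limit with variance $\frac52\kappa\ge\frac54\|K\|^2$, which is impossible by Fatou's lemma.
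\end{enumerate}

\subsection{Gaussian kernel}

For the standard normal density $K$, the function $K*K_\lambda$ is the normal density with variance $1+\lambda^2$. Expanding the square gives
$$\frac{R(\lambda)}{\|K\|^2}=1-2\sqrt{\frac2{2+\lambda^2}}+\frac1{\sqrt{1+\lambda^2}}.$$
For equal bandwidths this ratio is about $0.074$, whereas (\ref{printed}) with $\kappa=\|K\|^2$ gives 4.

\section{Conclusions and future works}

To first order, the error of the sw-TLE is the error of the target kernel estimator plus a multiple of the difference between two smoothings of the source errors. This gives the limit law in all three regimes, confirms the second regime of LL and corrects the other two. We have treated only their main theorem, which concerns fixed design and a linear adjustment. Their results for basis functions, random design and parametric sources contain the same factor 2 and are derived by the same method. These results, and the efficiency formulas based on them, should be re-examined.

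\begin{thebibliography}{99}
\bibitem{CP} Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
\bibitem{Du} Du, S. S., Koushik, J., Singh, A. and P\'oczos, B. (2017). Hypothesis transfer learning via transformation functions. {\it Advances in Neural Information Processing Systems} 30. arXiv:1612.01020.
\bibitem{GM} Gasser, T. and M\"uller, H.-G. (1979). Kernel estimation of regression functions. In {\it Smoothing Techniques for Curve Estimation}, Lecture Notes in Mathematics 757, 23--68. Springer.
\bibitem{Gl} Glad, I. K. (1998). Parametrically guided non-parametric regression. {\it Scandinavian Journal of Statistics} 25, 649--668.
\bibitem{Ha} Halconruy, H., Bobbia, B. and Lejamtel, P. (2026). Tessellation localized transfer learning for nonparametric regression. arXiv:2601.00987.
\bibitem{He} Hengartner, N., Matzner-L{\o}ber, E., Rouvi\`ere, L. and Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.
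\bibitem{HG} Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. {\it Annals of Statistics} 23, 882--904.
\bibitem{JLN} Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation. {\it Biometrika} 82, 327--338.
\bibitem{LL} Lin, L. and Li, W. (2023). Source-function weighted-transfer learning for nonparametric regression with seemingly similar sources. arXiv:2302.11222.
\bibitem{LN} Linton, O. and Nielsen, J. P. (1994). A multiplicative bias reduction method for nonparametric regression. {\it Statistics and Probability Letters} 19, 181--187.
\bibitem{MMU} Martins-Filho, C., Mishra, S. and Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. {\it Econometric Reviews} 27, 542--573.
\bibitem{Na} Naito, K. (2004). Semiparametric density estimation by local $L_2$-fitting. {\it Annals of Statistics} 32, 1162--1191.
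\end{thebibliography}

\newpage
\begin{center}\LARGE\bf Supplement Material\end{center}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Appendix}

\subsection{Regularity conditions}

\begin{itemize}
\item[S1.] $K$ is symmetric, $\int K(t)dt=1$, $\int(1+t^2)|K(t)|dt<\infty$ and $\|K\|<\infty$.
\item[S2.] $h^S\to0$ and $n^Sh^S\to\infty$ for $S\in\{P,Q\}$.
\end{itemize}
Below, $C$ and the constants in $O(\cdot)$ are nonrandom. They may depend on $x$, but not on the sample sizes or on the variables $t,y,z$. Note that $X_i^S$ lies in the closure of $I_i^S$, and that $|I_i^S|\le C/n^S$ by C2.

\subsection{Proofs}

The only lemma concerns a single sample, so we omit the index $S$ in it.

\medskip
\noindent{\bf Lemma S.1.} {\it Under C2 and S2, for nonrandom $f,f_n\in L_2(\R)$:

(a) $\E[(\int f(t)\varepsilon(t)dt)^2]\le C\|f\|^2/n$, and hence $\E[Z(f)^2]\le C\|f\|^2$;

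(b) if $\|f_n-f\|\to0$, then $Z(f_n)\dto\mathcal N(0,\sigma^2\|f\|^2/\varphi(x))$.}

\medskip
\noindent{\it Proof.} The first expectation in (a) equals $\sigma^2\sum_i(\int_{I_i}f)^2\le\sigma^2\max_i|I_i|\,\|f\|^2$. The second bound follows from $\|f_h\|^2=\|f\|^2/h$.

By (a), the characteristic functions of $Z(f)$ and $Z(g)$ differ at $\omega$ by at most $C|\omega|\,\|f-g\|$, uniformly in $n$. So it suffices to prove (b) when $f_n=f$ is continuous with compact support. Let $J_i$ be the closure of $(I_i-x)/h$. By the mean value theorem,
$$Z(f)=\sum_ia_i\varepsilon_i,\qquad a_i=\sqrt N\,|J_i|f(z_i)\quad\mbox{for some }z_i\in J_i.$$
The $J_i$ eventually cover the support of $f$. For those that meet it, $X_i\to x$ uniformly, so $N|J_i|=n|I_i|\to1/\varphi(x)$ uniformly. Convergence of Riemann sums gives $\sum_ia_i^2\to\|f\|^2/\varphi(x)$, and also $\max_i|a_i|\le C/\sqrt N\to0$. As the $\varepsilon_i^2$ are uniformly integrable, Lindeberg's condition holds, and (b) follows. $\square$

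\bigskip
\noindent{\it Proof of Theorem 2.1.} Put $p=r^P(x)$, $q=r^Q(x)$ and
$$u(t)=Y^Q(t)-q,\qquad v(t)=\widehat r^P(t)-p,\qquad Af=\int K_{h^Q}(t-x)f(t)dt.$$
Write $\bar u=\E[u]=u-\varepsilon^Q$. By under-smoothing and S2, we have $\delta\to0$ and
$$b:=(h^P)^2+(h^Q)^2+1/n^P+1/n^Q=o(\delta).$$

\medskip
{\it Step 1. Pointwise moments.} For all $z\in\R$,
$$\E[Y^S(x+z)]=r^S(x)+\dot r^S(x)z+O(z^2+1/n^S).$$
On the cells this is Taylor's formula. Outside them it holds because $Y^S$ vanishes and $|z|\ge\min(x,1-x)>0$. Smoothing the case $S=P$ with $K_{h^P}$ and using S1, we get
\begin{equation}\label{mean}
\bar u(x+z)=\dot r^Q(x)z+O(z^2+b),\qquad \E[v(x+z)]=\dot r^P(x)z+O(z^2+b).
\end{equation}
Both means are also uniformly bounded, and $\V[v(t)]\le C/N_P\le C\delta^2$ by Lemma S.1(a). Using (\ref{mean}) for $|z|\le1$ and boundedness for $|z|>1$, we obtain
\begin{equation}\label{second}
\bar u(x+z)^2+\E[v(x+z)^2]\le C\min(1,z^2+\delta^2).
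\end{equation}

\medskip
{\it Step 2. Linear terms.} By (\ref{mean}) and the symmetry of $K$, each of $Au$, $v(x)$ and $Av$ has mean $O(b)$. Since $K_{h^P}*K_{h^Q}=(K*K_{\lambda_n})_{h^P}$, Fubini's theorem identifies the centered parts, and
\begin{equation}\label{linear}
\begin{gathered}
Au=\frac{Z^Q(K)}{\sqrt{N_Q}}+O(b),\qquad v(x)=\frac{Z^P(K)}{\sqrt{N_P}}+O(b),\\
Av=\frac{Z^P(K*K_{\lambda_n})}{\sqrt{N_P}}+O(b).
\end{gathered}
\end{equation}
All three are $O_p(\delta)$, by Lemma S.1(a) and Young's inequality $\|K*K_{\lambda_n}\|\le\|K\|\int|K|$.

\medskip
{\it Step 3. Quadratic terms.} By (\ref{second}) and $2|\bar uv|\le\bar u^2+v^2$,
$$\E|A(v^2)|+\E|A(\bar uv)|\le C\int|K(y)|\big((h^Qy)^2+\delta^2\big)dy=o(\delta).$$
Next apply Lemma S.1(a) to the target errors, conditionally on the source sample. By (\ref{second}) and dominated convergence,
$$\E\big[(A(\varepsilon^Qv))^2\big]\le\frac C{N_Q}\int K^2(y)\min\big(1,(h^Qy)^2+\delta^2\big)dy=o(\delta^2).$$
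Thus $A(v^2)$ and $A(uv)$ are $o_p(\delta)$. So is
$$T=\int_{\R\setminus[0,1]}K_{h^Q}(t-x)(\widehat r^P(t))^2dt,$$
because $\E[(\widehat r^P(t))^2]\le C\le C'(t-x)^2$ outside $[0,1]$, which gives $\E|T|=O((h^Q)^2)$.

\medskip
{\it Step 4. The expansion.} Multiply out the products in (\ref{est}), using $A1=1$ and Step 3:
\begin{align*}
\widehat r_a^Q(x)&=(p+v(x))\,\frac{A((q+u)(p+v))}{A((p+v)^2)-T}
=(p+v(x))\,\frac{pq+pAu+qAv+o_p(\delta)}{p^2+2pAv+o_p(\delta)}\\
&=q+Au+\frac qp\,\big(v(x)-Av\big)+o_p(\delta).
\end{align*}
The last equality is a first-order Taylor expansion, valid because $p\ne0$ and the linear terms are $O_p(\delta)$. Inserting (\ref{linear}) proves (\ref{main}).

\medskip
{\it Step 5. The limits.} The Fourier transform $\psi$ of $K$ is bounded, continuous and square integrable. It equals 1 at zero and vanishes at infinity. The transform of $K*K_{\lambda_n}$ is $\psi(\omega)\psi(\lambda_n\omega)$. By Plancherel's theorem and dominated convergence, $\lambda_n\to\lambda\in[0,\infty]$ therefore implies $K*K_{\lambda_n}\to K*K_\lambda$ in $L_2(\R)$. Lemma S.1(b) gives
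$$Z^Q(K)\dto\mathcal N(0,V_Q),\qquad \frac qp\,Z^P(K-K*K_{\lambda_n})\dto\mathcal N(0,V_P(\lambda)).$$
These two variables are independent, and the second is $O_p(1)$ even if $\lambda_n$ does not converge. Now multiply (\ref{main}) by the normalization in (i), (ii) or (iii). In each case the normalization is $O(1/\delta)$, so the remainder is $o_p(1)$. The coefficients of the two variables tend to $(\sqrt{1+\tau},\sqrt{1+1/\tau})$, $(1,0)$ and $(0,1)$, respectively. Slutsky's theorem gives the three limits. $\square$

\bigskip
\noindent{\it Proof of Corollary 2.2.} Both $K$ and $K*K_\lambda$ are nonnegative, and $\|K*K_\lambda\|\le\|K\|$. Hence $R(\lambda)\le\|K\|^2+\|K*K_\lambda\|^2\le2\|K\|^2$. Along a subsequence on which $\lambda_n$ converges, Theorem 2.1 then gives a limit whose variance is strictly smaller than the one obtained with $4\|K\|^2$. $\square$

\end{document}
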